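# Unconditional Moments and Tails of Control Variate-based Sampling from the Probability Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the distribution produced by the control variate-based stochastic Cox–Ingersoll–Ross sampler of Barile and Nemeth. Their main theorem gives the moment-generating function conditionally on the minibatches. We remove the conditioning and prove two-sided bounds for every moment, stepsize and number of iterations. For the main parametrization, the bounds determine the moment-generating function up to absolute constants in its argument. For the alternative parametrization, a three-term recursion gives all stationary moments up to a factor that does not depend on their order, and each fixed moment with an error of second order in the stepsize. We also classify the stationary tails and show that, for a fixed minibatch size, the control variate does not recover the concentration of the posterior. Under a sparse prior, a category observed once can absorb almost all the mass on the simplex.

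## 1 Introduction

Topic models such as latent Dirichlet allocation (Blei et al., 2003) require posterior samples from the simplex

$$\Delta_K=\Big\{\omega\in[0,\infty)^K:\ \sum_k\omega_k=1\Big\},$$

often for datasets that are too large to read at each iteration. Patterson and Teh (2013) adapted stochastic gradient Langevin dynamics to this space. Baker et al. (2018) replaced the Euler step by the exact transition of the Cox–Ingersoll–Ross process (Cox et al., 1985), leaving subsampling as the only source of error. Control variates reduce that error for Langevin samplers (Brosse et al., 2018; Baker et al., 2019), and Barile and Nemeth (2024) introduced them into the Cox–Ingersoll–Ross sampler, in two parametrizations.

The moment-generating function in Theorem 1 of Barile and Nemeth (2024) is a random quantity, since it depends on every minibatch drawn. They average its first two cumulants and then assess accuracy through a Taylor approximation. This leaves open the higher moments, the tails and the range of validity of the approximation. Bias bounds for Langevin samplers, such as those of Paulin and Whalley (2026), concern Euler schemes and do not cover this chain.

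Several neighbouring results are relevant. Carmona et al. (1997) found a product formula for the moments of the exponential functional of a subordinator; see Bertoin and Yor (2005, Theorem 2). For random walks, the corresponding recursion involves all lower moments (Szabados and Székely, 2003). Moment recursions are also known for branching processes in Lévy environments (Chen and Zheng, 2022). Random multiplicative coefficients are a classical source of power tails (Kesten, 1973; Goldie, 1991), including in branching processes (Basrak and Kevei, 2020) and stochastic optimization (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021). Closest to our tail result, Hou and Shao (2017) decide which stationary moments of a Markov-switching Cox–Ingersoll–Ross process are finite. They assume the Feller condition in every regime. For the present sampler, that condition fails in exactly the regimes that create heavy tails.

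In this paper, we replace the conditional formula by deterministic upper and lower bounds on all moments. Once the process is centred at the posterior mode, each moment is described by integrals of positive terms, and these can be averaged over the minibatches one at a time. As in the theory of Barile and Nemeth (2024), the labels are fixed and the mode is known. We do not treat latent labels.

## 2 Stochastic Cox–Ingersoll–Ross Process

For $\hat a>0$, $\hat b\in\mathbb R$ and a speed $g>0$, consider

$$\mathrm d\theta_u=g(\hat a-\hat b\,\theta_u)\,\mathrm du+\sqrt{2g\theta_u}\,\mathrm dW_u. \tag{1}$$

Its transition over a time $h$ is a scaled non-central chi-squared distribution:

$$\theta_{u+h}\mid\theta_u\sim\frac\beta2\,\chi^2\Big(2\hat a,\ \frac{2\theta_ue^{-g\hat bh}}{\beta}\Big),\qquad \beta=\frac{1-e^{-g\hat bh}}{\hat b}>0, \tag{2}$$

with $\beta=gh$ if $\hat b=0$.

Suppose that a category has Dirichlet prior parameter $\alpha>0$ and occurs $c$ times among $N$ observations. The posterior on $\Delta_K$ is obtained by normalizing independent variables with laws $\pi=\operatorname{Gamma}(a,1)$, $a=\alpha+c$, one for each category. Under *simple random sampling*, we draw $n<N$ observations without replacement, count the number $Z$ that belong to the category, and estimate $a$ by $\hat a=\alpha+NZ/n$.

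### 2.1 Control variate-based algorithm

Put $\mu=a-1$ and $\hat b=(\hat a-1)/\mu$. Each step of the algorithm draws a new minibatch and applies (2), with one of two speeds.

* The **main parametrization** takes $g=1/\hat b$. It requires $\hat a>1$ for every minibatch.
* The **alternative parametrization** takes $g=1$. It allows $\hat b$ to have either sign.

An unobserved category has $\hat a=a$ and is simulated without subsampling error. For every other category, $\mu>0$ is the posterior mode.

Unless simple random sampling is specified, we assume only that the estimates $\hat a$ are independent, identically distributed and non-constant, with mean $a>1$ and finitely many positive values. This includes stratified sampling. Write $a_-$ and $a_+$ for the extreme values of $\hat a$, and set

$$b_-=\frac{a_--1}{\mu},\qquad q=\mathbb P(\hat a=a_-).$$

Under simple random sampling with $n\le N-c$, we have $a_-=\alpha$, and $q$ is the probability that a minibatch misses the category.

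### 2.2 Theoretical analysis

Let $\hat\theta_M$ be the state after $M\ge1$ steps from $\theta_0\ge0$, and let $\theta_M$ be the full-data process, for which $\hat a\equiv a$. Throughout, $t=Mh$ and $w_u=1-e^{-u}$. For every $h>0$, the law of $\hat\theta_M$ converges to a unique stationary law (Lemma 1). We write $\hat\theta_\infty$ for a variable with that law.

The unconditional moments are polynomials in the starting point:

$$\mathbb E[(\hat\theta_M-\mu)^r]=\sum_{j=0}^rP_M(r,j)(\theta_0-\mu)^j.$$

We bound every coefficient. Let $D=\operatorname{diag}(0,1,2,\dots)$, and let $J$ be the matrix whose only non-zero entries are

$$J(r,r-1)=r^2,\qquad J(r,r-2)=\mu r(r-1).$$

For the main parametrization, the comparison is with the *tempered process*, in which $\hat b$ is frozen at $1/\tau$ and $\hat a$ at $1+\mu/\tau$. Its coefficient matrix is $H_\tau=e^{t(\tau J-D)}$. Its moment-generating function about $\mu$ is

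$$\mathcal G_\tau(s)=e^{-s\mu}(1-s\tau w_t)^{-1-\mu/\tau}\exp\Big\{\frac{\theta_0se^{-t}}{1-s\tau w_t}\Big\}$$

if $s\tau w_t<1$, and is infinite otherwise. Its stationary density is proportional to $\pi^{1/\tau}$, and the stationary moments about $\mu$ satisfy

$$\nu_r(\tau)=\tau\{r\,\nu_{r-1}(\tau)+(r-1)\mu\,\nu_{r-2}(\tau)\},\qquad \nu_0=1,\quad\nu_{-1}=0. \tag{3}$$

The posterior corresponds to $\tau=1$.

**Theorem 1.** *Consider the main parametrization. Let $T=1/\hat b$, and let $\bar T$ be the average of $L=\lfloor w_t/w_h\rfloor$ independent copies of $T$. For all $h>0$, $M\ge1$ and $0\le j\le r$,*

$$H_{\mathbb E[T]}(r,j)\le P_M(r,j)\le\mathbb E[H_T(r,j)], \tag{4}$$

$$6^{-r}\,\mathbb E[H_{\bar T}(r,j)]\le P_M(r,j)\le(3/2)^r\,\mathbb E[H_{\bar T}(r,j)]. \tag{5}$$

*In particular, for $\theta_0\ge\mu$ and $s\ge0$,*

$$\mathbb E[\mathcal G_{\bar T}(s/6)]\le\mathbb E\big[e^{s(\hat\theta_M-\mu)}\big]\le\mathbb E[\mathcal G_{\bar T}(3s/2)]. \tag{6}$$

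*The bounds (4) and (5) also hold for $\mathbb E[(\hat\theta_\infty-\mu)^r]$, with $\nu_r(\tau)$ in place of $H_\tau(r,j)$ and $L=\lfloor1/w_h\rfloor$.*

The proof is in Appendix 1. The sampler thus behaves like the posterior at a random temperature, averaged over the $L$ most recent minibatches. Both sides of (4) are sharp: the upper bound is an equality for $M=1$, and the lower bound is the limit as $h\to0$ with $t$ fixed.

**Corollary 1.1.** *For the main parametrization and every $\theta_0\ge0$,*

$$\mathbb E[\hat\theta_M]=\theta_0e^{-t}+w_t(\mu+\mathbb E[T]),$$

$$\operatorname{Var}[\hat\theta_M]=2\theta_0e^{-t}w_t\,\mathbb E[T]+w_t^2\,\mathbb E[T](\mu+\mathbb E[T])+2\tanh(h/2)\,w_{2t}\operatorname{Var}[T].$$

The mean agrees with Corollary 1.1 of Barile and Nemeth (2024). Their variance formula is the expected conditional variance. It omits the variance of the conditional mean, which is half of the last term above.

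For the alternative parametrization, each moment has its own deterministic temperature. Define

$$\Phi(x)=-\frac1h\log\mathbb E[e^{-xh\hat b}],\qquad \kappa_r=\frac r{\Phi(r)},\qquad \rho_r=\max\Big\{q,\ \frac1{\mathbb E[e^{-rh(\hat b-1)}]}\Big\}.$$

The function $\Phi$ is strictly concave, with $\Phi(0)=0$ and $\Phi'(0)=1$. Hence $1\le\kappa_1\le\dots\le\kappa_r$ whenever $\Phi(r)>0$.

**Theorem 2.** *Consider the alternative parametrization, and let $U_t=e^{t(J-\Phi(D))}$. For all $h>0$, $M\ge1$ and $0\le j\le r$,*

$$\max\{H_1(r,j),\ \rho_rU_t(r,j)\}\le P_M(r,j)\le U_t(r,j). \tag{7}$$

*In particular, for $\theta_0\ge\mu$ and $s\ge0$,*

$$q\,\mathcal U(s)\le\mathbb E\big[e^{s(\hat\theta_M-\mu)}\big]\le\mathcal U(s),\qquad \mathcal U(s)=\sum_{r\ge j\ge0}U_t(r,j)(\theta_0-\mu)^j\frac{s^r}{r!}. \tag{8}$$

*The stationary moment of integer order $r\ge1$ is finite if and only if $\Phi(r)>0$. In that case*

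$$\rho_r\bar\nu_r\le\mathbb E[(\hat\theta_\infty-\mu)^r]\le\bar\nu_r,\qquad \bar\nu_r=\kappa_r\{r\,\bar\nu_{r-1}+(r-1)\mu\,\bar\nu_{r-2}\}, \tag{9}$$

*where $\bar\nu_0=1$ and $\bar\nu_{-1}=0$.*

The proof is in Appendix 2. The two sides differ by a factor of at most $1/q$, whatever the values of $r$, $M$ and $h$. Also, $\rho_r=1-O(h^2)$ for fixed $r$ and a fixed minibatch law. The recursion therefore captures the entire first-order bias. Expanding $\kappa_r=1+rh\operatorname{Var}[\hat b]/2+O(h^2)$ gives

$$\mathbb E[(\hat\theta_\infty-\mu)^r]=\nu_r(1)+h\operatorname{Var}[\hat b]\,d_r+O(h^2),$$

where $d_r=\tfrac r2\nu_r(1)+rd_{r-1}+(r-1)\mu d_{r-2}$ and $d_0=d_{-1}=0$.

**Corollary 2.1.** *Consider the alternative parametrization with simple random sampling, and put $\varepsilon=hNc/(n\mu^2)$. If $\theta_0=\mu$ and $r(r+1)\varepsilon<4$, then for $1\le M\le\infty$,*

$$1\le\frac{\mathbb E[(\hat\theta_M-\mu)^r]}{\mathbb E[(\theta_M-\mu)^r]}\le\frac1{1-r(r+1)\varepsilon/4}.$$

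*For every even $r$ with $2\le r\le1/\varepsilon$,*

$$\mathbb P\big(|\hat\theta_\infty-\mu|\ge e\,(2r+\sqrt{2r\mu})\big)\le e^{-r}.$$

If $c/N\to p>0$, then $\varepsilon\to h/(np)$, so these guarantees do not deteriorate as the dataset grows. They extend to mixed moments with no dependence on $K$, even though the categories share their minibatches.

**Corollary 2.2.** *Use either parametrization with simple random sampling, and start each observed category $k$ at $\theta_{0,k}\ge\mu_k$. For all finite $M$ and all integers $r_k\ge0$,*

$$\prod_k\mathbb E[(\theta_{M,k}-\mu_k)^{r_k}]\le\mathbb E\Big[\prod_k(\hat\theta_{M,k}-\mu_k)^{r_k}\Big]\le\prod_k\mathbb E[(\hat\theta_{M,k}-\mu_k)^{r_k}],$$

*where the products run over the observed categories.*

We next describe where the agreement with the posterior ends. The posterior satisfies $\log\pi((x,\infty))\sim-x$, and the sampler never does. We write $f\asymp f'$ when $f/f'$ is eventually bounded above and below by positive constants.

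**Theorem 3.** *For the alternative parametrization, the following hold as $x\to\infty$.*

1. *If $a_-<1$, then $\mathbb P(\hat\theta_\infty>x)\asymp x^{-\gamma}$, where $\gamma$ is the unique positive zero of $\Phi$.*
2. *If $a_-=1$, then $\log\mathbb P(\hat\theta_\infty>x)\sim-2\sqrt{\lambda x}$, where $\lambda=h^{-1}\log(1/q)$.*
3. *If $a_->1$, then $\log\mathbb P(\hat\theta_\infty>x)\sim-b_-x$. This also holds for the main parametrization.*

**Theorem 4.** *Use simple random sampling, fix $\alpha$ and $h$, and let $N\to\infty$ with $c/N\to p\in(0,1)$.*

1. *Consider the main parametrization with $\alpha>1$ and $n=o(\sqrt N)$. For each even $r\ge2$,*
$$\mathbb E[(\hat\theta_\infty-\mu)^r]\asymp N^{r/2}+(1-c/N)^nN^r.$$
*The variance has the same order as the case $r=2$.*
2. *Consider the alternative parametrization with $n$ fixed, and put $\lambda=-(n/h)\log(1-p)$. For $x>1$,*
$$\lim_{N\to\infty}\frac1{\sqrt\mu}\log\mathbb P(\hat\theta_\infty>x\mu)=-2\sqrt\lambda\,\big|\sqrt x-1\big|.$$
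*For $0<x<1$, the same formula holds for $\mathbb P(\hat\theta_\infty<x\mu)$.*

These two theorems are proved in Appendix 3. By part 1 of Theorem 4, an even moment has the posterior order $N^{r/2}$ exactly when

$$n\,|\log(1-c/N)|\ge\tfrac r2\log N-O(1).$$

For fixed $n$, the variance has order $N^2$, as it does without a control variate (Baker et al., 2018, Corollary 4.2). The two-moment approximation in equation (11) of Barile and Nemeth (2024) has order $N$, so it fails in this regime. In part 2, the posterior probabilities are $\exp\{-\mu(x-1-\log x)+o(\mu)\}$. Subsampling thus lowers the speed of concentration from $N$ to $\sqrt N$, for every fixed stepsize.

## 3 Application to Sparse Data

We now take $\alpha<1$ and simple random sampling with $n\le N-c$. Only the alternative parametrization is then defined.

**Corollary 3.1.** *The tail index of an observed category satisfies*

$$\frac2\varepsilon\le\gamma<\frac{\mu\log(1/q)}{h(1-\alpha)}. \tag{10}$$

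*Moreover, fix $K$, $n$, $h$ and a common prior parameter $\alpha<1$, and let $N\to\infty$. Suppose that category 1 has a fixed count $c_1\ge1$, and that each other category is either unobserved or has a positive limiting frequency. Then*

$$\hat\omega_1=\frac{\hat\theta_{\infty,1}}{\sum_k\hat\theta_{\infty,k}}\longrightarrow1\quad\text{in probability},$$

*although the posterior mean of $\omega_1$ is $O(1/N)$.*

We evaluate our bounds in two settings used by Barile and Nemeth (2024). Their variance comparison has $N=1000$, $n=100$, $c=150$ and $\alpha=h=0.1$, so that $\varepsilon<0.0068$. Starting from the mode, the second and fourth moments about $\mu$ are within $1.1\%$ and $3.6\%$ of their full-data values at every iteration. This supports the accuracy that they report.

Their simplex example has $N=1000$, $n=10$, $\alpha=0.1$ and $h=0.5$, and contains no counts between 1 and 99. With these settings, $\log(1/q)\le10c/(991-c)$. By (10), the stationary gamma coordinate has infinite mean for $1\le c\le7$ and infinite second moment for $1\le c\le9$. A category observed once has $\gamma<0.0023$. The stepsize should therefore be chosen so that $\varepsilon$ is small for the rarest observed category.

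# Supplementary Material

Appendix 1 derives two representations of the chain and treats the main parametrization. Appendix 2 treats the alternative parametrization and the mixed moments. Appendix 3 contains the results on tails and large datasets.

## A Appendix 1

### Proofs for the main parametrization

Number the minibatches backwards, so that minibatch 1 is used in the last step. This does not change the law of $\hat\theta_M$. Let $\mathcal B$ denote the whole minibatch sequence. For $u\in[(m-1)h,mh)$, let $\hat a(u)$, $\hat b(u)$ and $g(u)$ be the values for minibatch $m$. Define

$$A(u)=\exp\Big\{-\int_0^ug\hat b\Big\},\qquad B(u)=\int_0^ugA,\qquad B_\infty=\lim_{u\to\infty}B(u).$$

In both parametrizations $\mathbb E[g\hat b]=1$. By the strong law of large numbers, $A$ decays exponentially and $B_\infty<\infty$ almost surely.

**Lemma 1.** *The following hold for both parametrizations.*

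*(i) For real $s$ with $sB(t)<1$, and with $y=\theta_0-\mu$,*

$$\log\mathbb E\big[e^{s(\hat\theta_M-\mu)}\mid\mathcal B\big]=\frac{ysA(t)}{1-sB(t)}-\log\{1-sB(t)\}+\mu s^2\int_0^t\frac{A(u)\,\mathrm dB(u)}{\{1-sB(u)\}^2}. \tag{11}$$

*(ii) The chain converges weakly to a unique stationary law. This law is the mixture over $\mathcal B$ of the laws given by (11) with $t=\infty$. Also, $P_M(r,0)\uparrow\mathbb E[(\hat\theta_\infty-\mu)^r]$ as $M\to\infty$.*

*(iii) Given $\mathcal B$, the variable $\hat\theta_\infty$ lies between $B_\infty G_-$ and $B_\infty G_+$ in the stochastic order, where $G_\pm\sim\operatorname{Gamma}(a_\pm,1)$ are independent of $\mathcal B$.*

*Proof.* Put $\psi(u)=sA(u)/\{1-sB(u)\}$. By (2), one step from a state $\vartheta$ has moment-generating function

$$z\mapsto(1-z\beta)^{-\hat a}\exp\Big\{\frac{\vartheta ze^{-g\hat bh}}{1-z\beta}\Big\}.$$

For minibatch $m$ and $z=\psi((m-1)h)$, the coefficient of $\vartheta$ is $\psi(mh)$, and

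$$1-z\beta=\frac{1-sB(mh)}{1-sB((m-1)h)}=\exp\Big\{-\int_{(m-1)h}^{mh}g\psi\Big\}.$$

Iterating gives the conditional formula of Barile and Nemeth (2024), in the form

$$\log\mathbb E[e^{s\hat\theta_M}\mid\mathcal B]=\theta_0\psi(t)+\int_0^tg\hat a\psi. \tag{12}$$

Now $\hat a=1+\mu\hat b$ and $\psi'=g\psi^2-g\hat b\psi$. Hence $g\hat a\psi=g\psi+\mu g\psi^2-\mu\psi'$, and integration gives (11).

As $t\to\infty$, (11) converges for all $s<1/B_\infty$ to a limit that does not involve $\theta_0$. The conditional laws therefore converge weakly, together with their moments. Averaging gives weak convergence of the chain. The kernel is weakly continuous in the starting point, so the limit is its unique invariant law.

Expanding (11) in powers of $s$ gives

$$F(s,y)=\sum_{i\ge1}s^i\Big\{yA(t)B(t)^{i-1}+\frac{B(t)^i}i\Big\}+\mu\sum_{i\ge2}s^iI_i,\qquad I_i=\int_0^tA\,\mathrm d(B^{i-1}). \tag{13}$$

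For $y=0$, the coefficients are non-negative and non-decreasing in $t$. The same is then true of the conditional moments. Since $\hat\theta_\infty-\mu$ is bounded below, monotone convergence completes (ii).

For $s\le0$, the limit of (12) is $\int_0^\infty\hat a\,s(1-sB)^{-1}\,\mathrm dB$. For $v>0$,

$$\frac s{1-sv}=\int_0^\infty(e^{sx}-1)\,v^{-2}e^{-x/v}\,\mathrm dx.$$

Thus, for each bounded $f\ge0$, the function $s\mapsto\int_0^\infty f\,s(1-sB)^{-1}\,\mathrm dB$ is the cumulant-generating function of a non-negative infinitely divisible variable. A constant $f$ gives $B_\infty$ times a $\operatorname{Gamma}(f,1)$ variable. Taking $f=\hat a-a_-$ and $f=a_+-\hat a$ proves (iii). ∎

The categories are independent given $\mathcal B$, so the same argument gives the joint stationary law.

A *path* from $r$ to $j$ is a right-continuous step function $R$ on $[0,t]$ that visits states $r=r_0>\dots>r_k=j$, with jumps of size 1 or 2 at times $t_1<\dots<t_k$. Let $\Gamma_{rj}$ be the finite positive measure on paths given, for each sequence of states, by $\prod_{i=1}^kJ(r_{i-1},r_i)\,\mathrm dt_1\cdots\mathrm dt_k$. A constant path has mass one.

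**Lemma 2.** *We have $\mathbb E[(\hat\theta_M-\mu)^r\mid\mathcal B]=\sum_jQ(r,j)(\theta_0-\mu)^j$, where*

$$Q(r,j)=\int\prod_{i=1}^kg(t_i)\,\exp\Big\{-\int_0^tg(u)\hat b(u)R_u\,\mathrm du\Big\}\,\Gamma_{rj}(\mathrm dR). \tag{14}$$

*In particular, $P_M=\mathbb E[Q]$. For every $\tau>0$ and every real function $f$,*

$$e^{t(\tau J-f(D))}(r,j)=\int\tau^k\exp\Big\{-\int_0^tf(R_u)\,\mathrm du\Big\}\,\Gamma_{rj}(\mathrm dR). \tag{15}$$

*Proof.* In the variable $y=\theta-\mu$, the generator of (1) is $g\{(y+\mu)\partial_y^2+(1-\hat by)\partial_y\}$. It sends $y^r$ to

$$g\{r^2y^{r-1}+\mu r(r-1)y^{r-2}-r\hat by^r\}.$$

As for any polynomial diffusion (Cuchiero et al., 2012), the moments are then given by matrix exponentials:

$$Q=e^{hg_1(J-\hat b_1D)}\cdots e^{hg_M(J-\hat b_MD)}.$$

All matrices are lower triangular, so each entry involves only a finite block. Apply variation of constants repeatedly, with the diagonal part as the unperturbed matrix. The expansion terminates because $J$ is strictly lower triangular. Its term with $k$ factors $J$ is the integral over paths with $k$ jumps. This gives (14), and the same expansion gives (15). ∎

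*Proof of Theorem 1.* Here $g\hat b=1$, and $g=T_m$ on the $m$th interval. Suppose that a path has $k_m$ jumps in that interval, with $\sum_mk_m=k$. By independence, the random factor in (14) has expectation $\prod_m\mathbb E[T^{k_m}]$. The inequalities of Jensen and Lyapunov give

$$(\mathbb E[T])^k\le\prod_m\mathbb E[T^{k_m}]\le\mathbb E[T^k].$$

Together with (15), this proves (4). The upper bound is an equality if $M=1$. The lower bound is an equality for paths whose jumps lie in distinct intervals, so dominated convergence gives the stated limit as $h\to0$. Letting $M\to\infty$ with $j=0$ gives the stationary form of (4).

For (5), write $\preceq$ for coefficientwise inequality of power series in $(s,y)$. On series with non-negative coefficients, exponentiation preserves this order. The coefficient of $s^ry^j$ in $e^F$ is $Q(r,j)/r!$.

Let $F_\tau$ be the series (13) for the tempered process. For that process, $B(u)=\tau w_u$ and

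$$I_i=(\tau w_t)^{i-1}\Big(1-\frac{i-1}iw_t\Big)\in\Big[\frac{(\tau w_t)^{i-1}}i,\ (\tau w_t)^{i-1}\Big]. \tag{16}$$

*Upper bound.* Set $T'=B(t)/w_t$. For the chain, $A(u)=e^{-u}\le1$, so $I_i\le(T'w_t)^{i-1}$. Since $i\le(3/2)^i$, equation (16) shows that

$$F(s,y)\preceq F_{T'}(3s/2,y).$$

Hence $Q(r,j)\le(3/2)^rH_{T'}(r,j)$.

Now $T'=\sum_mv_mT_m$, where $v_m=w_he^{-(m-1)h}/w_t$. These weights belong to the polytope $\{0\le v_m\le1/L,\ \sum_mv_m\le1\}$. Each vertex of the polytope has at most $L$ entries equal to $1/L$, and its other entries are zero. By (15), $H_\tau(r,j)$ is convex and non-decreasing in $\tau\ge0$. It follows that $\mathbb E[H_{T'}(r,j)]\le\mathbb E[H_{\bar T}(r,j)]$.

*Lower bound.* Since $1\le L\le M$, we may take $\bar T=(T_1+\dots+T_L)/L$. Note that $Lw_h\ge w_t/2$. We claim that some $u_0\le t$ satisfies

$$e^{-u_0}\ge\tfrac14,\qquad B(u_0)\ge\tfrac16w_t\bar T.$$

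If $L=1$, take $u_0=\min(h,\log4)$. Then $B(u_0)=T_1\min(w_h,3/4)\ge w_tT_1/2$.

If $L\ge2$, take $u_0=Lh$. Since $e^{-h}\ge1-1/L$, we have $e^{-Lh}\ge1/4$ and $e^{-(L-1)h}\ge1/e$. Thus $B(u_0)\ge Lw_h\bar T/e\ge w_t\bar T/(2e)$, which proves the claim.

It follows that $B(t)\ge w_t\bar T/6$ and

$$I_i\ge\tfrac14B(u_0)^{i-1}\ge6^{-i}(w_t\bar T)^{i-1}.$$

By (16), $F_{\bar T}(s/6,y)\preceq F(s,y)$. Exponentiating and averaging proves the lower bound in (5).

Both arguments apply with $t=\infty$. In the convexity step, truncate the sum defining $T'$ and use monotone convergence. Finally, (6) follows by summing the moment series. Sum and expectation can be exchanged for $s\ge0$, because $\hat\theta_M-\mu\ge-\mu$. ∎

*Proof of Corollary 1.1.* By (13), the conditional mean is $\mu+ye^{-t}+B(t)$. The conditional variance is

$$2ye^{-t}B(t)+B(t)^2+2\mu\int_0^tg(u)e^{-2u}\,\mathrm du.$$

Since $B(t)=w_h\sum_{m=1}^Me^{-(m-1)h}T_m$, we have

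$$\mathbb E[B(t)]=w_t\mathbb E[T],\qquad\operatorname{Var}[B(t)]=\tanh(h/2)\,w_{2t}\operatorname{Var}[T].$$

Apply the law of total variance and use $w_{2t}-2e^{-t}w_t=w_t^2$. ∎

## B Appendix 2

### Alternative parametrization

*Proof of Theorem 2.* Here $g=1$. Fix a path $R$, and let $\bar R_m$ be its average over the $m$th interval. Independence gives

$$\mathbb E\Big[\exp\Big\{-\int_0^t\hat b(u)R_u\,\mathrm du\Big\}\Big]=\exp\Big\{-h\sum_{m=1}^M\Phi(\bar R_m)\Big\}=\exp\Big\{-\int_0^t\Phi(R_u)\,\mathrm du-\Delta(R)\Big\}, \tag{17}$$

where

$$\Delta(R)=\sum_{m=1}^M\int_{(m-1)h}^{mh}\{\Phi(\bar R_m)-\Phi(R_u)\}\,\mathrm du.$$

Concavity gives $\Delta(R)\ge0$, so Lemma 2 yields $P_M(r,j)\le U_t(r,j)$. Using $\Phi(x)\le x$ in the middle term of (17) gives $P_M(r,j)\ge H_1(r,j)$.

It remains to bound $\Delta(R)$ uniformly in $R$ and $M$. Subtracting a linear function from $\Phi$ leaves $\Delta(R)$ unchanged. Suppose that $f(x)=\Phi(x)-\eta x$ is monotone on $[0,\infty)$. On the $m$th interval, both $R_u$ and $\bar R_m$ lie between $R_{mh}$ and $R_{(m-1)h}$. As $R$ is non-increasing, the resulting bound telescopes:

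$$\Delta(R)\le h\sum_{m=1}^M\big|f(R_{(m-1)h})-f(R_{mh})\big|=h|f(r)-f(j)|\le h|f(r)|.$$

We use two values of $\eta$. For $\eta=b_-$, the function $f$ is non-decreasing, and

$$h|f(r)|=-\log\mathbb E[e^{-rh(\hat b-b_-)}]\le\log(1/q).$$

For $\eta=1$, it is non-increasing, and $h|f(r)|=\log\mathbb E[e^{-rh(\hat b-1)}]$. Thus $e^{-\Delta(R)}\ge\rho_r$, which proves (7). Summing the moment series gives (8).

A sequence of states $r=r_0>\dots>r_k=0$ contributes to $U_t(r,0)$ the amount

$$\prod_{i=1}^kJ(r_{i-1},r_i)\int_{s_i\ge0,\ s_0+\dots+s_{k-1}\le t}\exp\Big\{-\sum_{i=0}^{k-1}\Phi(r_i)s_i\Big\}\,\mathrm ds. \tag{18}$$

If $\Phi(r)\le0$, this diverges as $t\to\infty$. If $\Phi(r)>0$, then $\Phi(r_i)>0$ for all $i<k$, and the integral tends to $\prod_{i<k}\Phi(r_i)^{-1}$. Splitting according to the first jump shows that $U_t(r,0)\to\bar\nu_r$. Lemma 1(ii) and (7) now give the moment criterion and (9). ∎

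*Proof of Corollary 2.1.* Write $\hat b=(\alpha-1)/\mu+\delta Z$, where $\delta=N/(n\mu)$, and put $\zeta=\mathbb E[Z]=nc/N$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Therefore

$$\mathbb E[e^{-xZ}]\le\exp\{-\zeta(1-e^{-x})\},\qquad x\ge0. \tag{19}$$

Since $(\alpha-1)/\mu+\delta\zeta=1$ and $h\delta^2\zeta=\varepsilon$, it follows that

$$\Phi(x)\ge\frac{x(\alpha-1)}\mu+\frac\zeta h(1-e^{-xh\delta})\ge x\Big(1-\frac{x\varepsilon}2\Big). \tag{20}$$

Substitute $s_i=\kappa_{r_i}s_i'$ in (18). The integrand becomes that of the full-data process, the region of integration shrinks, and the Jacobian is at most $\kappa_1\cdots\kappa_r$. Hence $U_t(r,0)\le\kappa_1\cdots\kappa_rH_1(r,0)$. By (20),

$$\prod_{j=1}^r\kappa_j^{-1}\ge\prod_{j=1}^r(1-j\varepsilon/2)\ge1-r(r+1)\varepsilon/4.$$

With (7), this proves the first assertion.

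If $r\le1/\varepsilon$, then $\kappa_j\le2$ for $j\le r$. The number $x=2r+\sqrt{2r\mu}$ satisfies $2r(x+\mu)\le x^2$. Induction in (9) gives $\bar\nu_j\le x^j$ for $j\le r$, and Markov's inequality finishes the proof. ∎

*Proof of Corollary 2.2.* Given $\mathcal B$, the mixed moment is the product of the conditional moments of the categories. By (14), in either parametrization, the $k$th factor is a non-negative, non-increasing function of the minibatch counts of category $k$.

We use three facts from Joag-Dev and Proschan (1983). Multivariate hypergeometric vectors are negatively associated. So are unions of independent negatively associated families. For such a family, non-negative non-increasing functions $f_k$ of disjoint sets of variables satisfy $\mathbb E[\prod_kf_k]\le\prod_k\mathbb E[f_k]$. These give the upper bound.

For the lower bound, expand each factor by (14). Each resulting integrand is a non-negative multiple of the exponential of a convex function of the variables $\hat b$. That function is a sum of terms $-\log\hat b$ in the main parametrization, and is linear in the alternative one. By Jensen's inequality, replacing each $\hat b$ by its mean 1 gives a lower bound. ∎

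## C Appendix 3

### Tails and large datasets

The first inequality below is a counterpart of the product formula of Carmona et al. (1997).

**Lemma 3.** *For the alternative parametrization, and an integer $r\ge1$ with $\Phi(r)>0$,*

$$\mathbb E[B_\infty^r]\le\frac{r!}{\Phi(1)\cdots\Phi(r)}.$$

*Now fix $\lambda>0$, let $z\to\infty$ and put $r=\lfloor\sqrt\lambda\,z\rfloor$. The law of $\hat b$ may depend on $z$. If $\Phi(r)>0$ and $\liminf r^{-1}\sum_{j=1}^r\log\Phi(j)\ge\log\lambda$, then*

$$\mathbb E[e^{-z^2/B_\infty}]\le e^{-2\sqrt\lambda\,z+o(z)}. \tag{21}$$

*Proof.* With $R_u=\#\{i:t_i>u\}$,

$$B_\infty^r=r!\int_{0<t_1<\dots<t_r}\exp\Big\{-\int_0^\infty\hat b(u)R_u\,\mathrm du\Big\}\,\mathrm dt_1\cdots\mathrm dt_r.$$

By (17), the integrand has expectation at most $\exp\{-\int_0^\infty\Phi(R_u)\,\mathrm du\}$. Integrating over the gaps between the $t_i$ proves the first claim.

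For the second, use $e^{-x}\le(r/(ex))^r$ and Stirling's formula:

$$\mathbb E[e^{-z^2/B_\infty}]\le\Big(\frac r{ez^2}\Big)^r\frac{r!}{\Phi(1)\cdots\Phi(r)}\le\Big(\frac{r^2}{e^2\lambda z^2}\Big)^re^{o(r)}\le e^{-2r+o(r)}.\qquad∎$$

*Proof of Theorem 3.* By Lemma 1(iii),

$$\mathbb P(B_\infty G_->x)\le\mathbb P(\hat\theta_\infty>x)\le\mathbb P(B_\infty G_+>x). \tag{22}$$

*Part 1.* Since $b_-<0$, we have $\Phi(x)\to-\infty$, so $\gamma$ exists and is unique. Gamma variables have all positive moments. By (22), it is therefore enough to show that $\mathbb P(B_\infty>x)\asymp x^{-\gamma}$. This is an estimate of Kesten–Goldie type. We give a direct proof, which covers lattice distributions.

Put $A_m=A(mh)$, $A^*=\sup_{m\ge0}A_m$, $S=\sum_{m\ge0}A_m$ and $C=e^{h\max|\hat b|}$. Then $hS/C\le B_\infty\le ChS$, so we may work with $S$. The martingale $A_m^\gamma$ starts at 1 and tends to zero, and $A_{m+1}\le CA_m$. Optional stopping at the first time that $A_m\ge x$ gives

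$$(Cx)^{-\gamma}\le\mathbb P(A^*\ge x)\le x^{-\gamma},\qquad x\ge1.$$

The upper bound is trivially valid for $0<x<1$ as well. Since $S\ge A^*$, the required lower bound follows.

Fix an integer $k>\gamma$, and let $V=\#\{m\ge0:A_m>1/e\}$. We have $\mathbb P(A_m>1/e)\le e^{\gamma/2}e^{-mh\Phi(\gamma/2)}$, so Minkowski's inequality gives $\mathbb E[V^k]<\infty$. For $j\ge0$, let $V_j$ count the indices $m$ with $xe^{-j-1}<A_m\le xe^{-j}$. The strong Markov property at the first such index gives

$$\mathbb E[V_j^k]\le(xe^{-j-1})^{-\gamma}\,\mathbb E[V^k].$$

On the event $A^*\le x$, we have $S\le\sum_jxe^{-j}V_j$. The $L^k$ norm of this sum is at most a constant times

$$x^{1-\gamma/k}\sum_{j\ge0}e^{-j(1-\gamma/k)}=O(x^{1-\gamma/k}).$$

By Markov's inequality, $\mathbb P(S>x,\ A^*\le x)=O(x^{-\gamma})$. Adding $\mathbb P(A^*>x)$ proves the upper bound.

*Part 2.* Here $b_-=0$ and $\Phi(j)\uparrow\lambda$. For each $\eta\in(0,1)$, there is a constant $C_\eta$ with $\mathbb P(G_+>v)\le C_\eta e^{-\eta v}$ for all $v\ge0$. Apply (21) with $z^2=\eta x$, and then let $\eta\uparrow1$. This gives the upper bound.

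With probability $q^m$, minibatches $1,\dots,m$ all have $\hat b=0$, and then $B_\infty\ge mh$. As $G_-$ is exponential,

$$\mathbb P(\hat\theta_\infty>x)\ge\exp\{-\lambda mh-x/(mh)\}.$$

Take $m=\lceil h^{-1}\sqrt{x/\lambda}\rceil$.

*Part 3.* In either parametrization, $B_\infty\le b_-^{-1}\int_0^\infty g\hat bA=1/b_-$. A long enough run of minibatches with $\hat b=b_-$ has positive probability and brings $B_\infty$ arbitrarily close to $1/b_-$. The claim follows from (22) and $\log\mathbb P(G_\pm>v)\sim-v$. ∎

*Proof of Theorem 4.* We keep the notation $\delta=N/(n\mu)$ and $\zeta=nc/N$. In both parts, for large $N$,

$$q=\mathbb P(Z=0)=\prod_{i=0}^{n-1}\Big(1-\frac c{N-i}\Big)=(1-c/N)^ne^{O(n^2/N)}.$$

*Part 1.* We first show that $\mathbb E[T^k]\asymp1+qN^k$ for each fixed integer $k\ge1$. Jensen's inequality gives $\mathbb E[T^k]\ge1$. On $\{Z=0\}$ we have $T=\mu/(\alpha-1)\asymp N$. On $\{Z\ge1\}$ we have $T\le(\mu/c)\,\zeta/Z$. The Chernoff bound from (19) gives $\mathbb P(Z\le\zeta/2)\le e^{-\zeta/8}$, so

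$$\mathbb E\big[(\zeta/Z)^k\,\mathbf 1_{\{Z\ge1\}}\big]\le2^k+\zeta^ke^{-\zeta/8}=O(1).$$

This proves the estimate.

For even $r$, recursion (3) shows that $\nu_r(\tau)$ is a combination, with fixed positive coefficients, of the monomials $\mu^k\tau^{r-k}$ for $0\le k\le r/2$. Since $T\le\mu/(\alpha-1)$, we have $\nu_r(T)\asymp(\mu T)^{r/2}$ uniformly. The integer $L$ is fixed and $\bar T\ge T_1/L$. The upper bound in (4) and the lower bound in (5) therefore give

$$\mathbb E[(\hat\theta_\infty-\mu)^r]\asymp\mathbb E[\nu_r(T)]\asymp\mu^{r/2}\,\mathbb E[T^{r/2}]\asymp N^{r/2}+qN^r.$$

By Corollary 1.1, the stationary variance has order $\mu\mathbb E[T]+\mathbb E[T^2]\asymp N+qN^2$.

*Part 2, upper bound.* Let $E_x$ be the event in the statement. Since $\mu\hat b=\hat a-1>-1$, we have $\mu A'\le A$. Hence $\mu A(u)\le\mu+B_\infty$ for all $u$. By (11), for every real $s$ with $sB_\infty<1$,

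$$\mathbb E\big[e^{s(\hat\theta_\infty-\mu)}\mid\mathcal B\big]\le\frac1{1-sB_\infty}\exp\Big\{\frac{(\mu+B_\infty)s^2B_\infty}{1-sB_\infty}\Big\}.$$

Apply the Chernoff bound conditionally with $s=(1-x^{-1/2})/B_\infty$, which has the sign of $x-1$. This gives

$$\mathbb P(E_x\mid\mathcal B)\le\sqrt x\,\exp\Big\{\frac{(\sqrt x-1)^2}{\sqrt x}\Big\}\,e^{-z^2/B_\infty},\qquad z=\sqrt\mu\,|\sqrt x-1|.$$

To apply Lemma 3, note that

$$\Phi(j)\ge\frac{j(\alpha-1)}\mu-\frac1h\log\{q+(1-q)e^{-jh\delta}\}.$$

We have $q\to e^{-h\lambda}$ and $\delta\to1/(np)$. Uniformly over $1\le j\le\sqrt\lambda\,z$, the right side is therefore $\varphi_j+o(1)$, where

$$\varphi_j=-\frac1h\log\big\{e^{-h\lambda}+(1-e^{-h\lambda})e^{-jh/(np)}\big\}.$$

The $\varphi_j$ are positive and increase to $\lambda$. Thus (21) applies and proves the upper bound.

*Part 2, lower bound.* The last estimate shows that $\kappa_1$ and $\kappa_2$ are bounded for large $N$. By (9), $\mathbb E[(\hat\theta_\infty-\mu)^2]=O(\mu)$.

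Fix $\ell>0$ and run the chain from stationarity for $M=\lceil\ell\sqrt\mu/h\rceil$ steps. Let $E$ be the event that the initial state is within $\mu^{3/4}$ of $\mu$ and that all $M$ minibatches miss the category. By Chebyshev's inequality and independence,

$$\mathbb P(E)=\exp\{-\lambda\ell\sqrt\mu+o(\sqrt\mu)\}.$$

On $E$ we have $\hat b=(\alpha-1)/\mu$. Hence $A(u)=1+o(1)$ uniformly on $[0,t]$, and $B(t)\sim\ell\sqrt\mu$. Put $X=\hat\theta_M/\mu-1$ and take $s=\sigma/\sqrt\mu$ in (11). For $\sigma<1/\ell$, the first two terms there are $O(\mu^{1/4})$, so

$$\frac1{\sqrt\mu}\log\mathbb E\big[e^{\sqrt\mu\,\sigma X}\mid E\big]\longrightarrow\Lambda(\sigma)=\frac{\ell\sigma^2}{1-\ell\sigma}.$$

By convexity, the limit is $+\infty$ for $\sigma\ge1/\ell$.

The function $\Lambda$ is lower semicontinuous and finite near zero. It is differentiable on its domain, and its derivative diverges at the boundary. Under these conditions, the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives a large deviation principle for $X$ given $E$, with speed $\sqrt\mu$ and rate

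$$\Lambda^*(x-1)=\sup_\sigma\{\sigma(x-1)-\Lambda(\sigma)\}=\frac{(\sqrt x-1)^2}\ell,\qquad x>0.$$

Since $\hat\theta_M$ has the stationary law,

$$\liminf_{N\to\infty}\frac1{\sqrt\mu}\log\mathbb P(E_x)\ge-\lambda\ell-\frac{(\sqrt x-1)^2}\ell.$$

The choice $\ell=|\sqrt x-1|/\sqrt\lambda$ matches the upper bound. ∎

*Proof of Corollary 3.1.* The lower bound in (10) follows from (20). The upper bound follows from

$$1=\mathbb E[e^{-\gamma h\hat b}]>q\,e^{\gamma h(1-\alpha)/\mu}.$$

For a category with positive limiting frequency, the first inequality in (20) keeps $\Phi(1)$ bounded away from zero for large $N$. Its stationary mean is then $O(N)$, by (9). An unobserved category has mean $\alpha$. Hence $N^{-1}\sum_{k\ge2}\hat\theta_{\infty,k}$ is bounded in probability.

For category 1, $b_-=(\alpha-1)/(\alpha+c_1-1)$ is a fixed negative number. Put $m=\lfloor\sqrt N\rfloor$. Minibatches $1,\dots,m$ all miss this category with probability at least $1-mnc_1/N$, which tends to one. On that event,

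$$B_\infty\ge\frac{e^{|b_-|mh}-1}{|b_-|}.$$

By Lemma 1(iii), $\hat\theta_{\infty,1}/N\to\infty$ in probability, and so $\hat\omega_1\to1$ in probability. The posterior mean of $\omega_1$ is $(\alpha+c_1)/(K\alpha+N)=O(1/N)$. ∎
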